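\documentclass[aps,prx,onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\tO}{\widetilde O}
\newcommand{\bR}{\bm R}

\begin{document}

\title{Depth--energy capacity law of bosonic variational quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional displacements and rotations of a single qubit give universal control of oscillators, but universality does not say how large a circuit has to be. We determine the required depth at every circuit energy, up to polylogarithmic factors. For $L$-layer circuits on $M$ modes whose squared displacements sum to at most $E$ per mode, define the capacity $\kappa=L\min\{L,\log(1+E)\}$. Let the targets lie in a Fock space of dimension $d$, with a power-of-two cutoff in each mode. The circuits approximate every state once $\kappa$ exceeds $d$, and every unitary once it exceeds $d^2$, by a factor polylogarithmic in $d$ and the inverse error. If $\kappa$ falls short by a polylogarithmic factor, they miss almost all targets; for $E<1$ this converse assumes that $M$ is fixed. Constant circuit energy therefore gives a depth nearly linear in the number of parameters of the target. Exponentially large energy lowers the depth to about the square root of that number, and no energy lowers it further. The circuits are noiseless and unitary, and use no measurement, squeezing gate or additional ancilla.
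\end{abstract}

\maketitle

\section{Introduction}

One ancilla qubit is enough to control a set of harmonic oscillators. A widely used scheme alternates qubit rotations with echoed conditional displacement (ECD) gates and tunes their parameters numerically~\cite{eickbusch,isa}. The resulting variational quantum circuits (VQCs) prepare Fock states, squeezed states and Gottesman--Kitaev--Preskill code states~\cite{gkp} in superconducting cavities.

Zhang and Zhuang~\cite{zz} pointed out that these circuits have a second resource besides the depth $L$. It is the circuit energy $E$, the sum of the squared displacements applied to a mode. For Gaussian and Fock targets on $M$ modes, they found that the gradient variance at a random initialization falls as $E^{-M}$ in shallow circuits and as $E^{-2M}$ in deep ones. They also proved universality by a Lie-algebra argument, and anticipated that more energy would make more of the Hilbert space accessible. This quantifies the price of energy but leaves its benefit open. Which targets can a circuit of given depth and energy reach?

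Explicit synthesis schemes are known for Jaynes--Cummings and number-selective gates~\cite{law,snap}. For conditional displacements, general constructions use product formulas~\cite{kang,isa}, or move the oscillator state into a growing register of physical qubits~\cite{hastrup,adda,furches}. With a single qubit, tight or nearly tight bounds exist for special families. These include phase gates that depend on one quadrature~\cite{yang,hong}, and large cat states with a prime number of components~\cite{zhoulucas}. To our knowledge, the optimal depth for general states and unitaries was not known at any energy.

In this work we determine it at all energies, up to polylogarithmic factors. The answer depends on $L$ and $E$ through one quantity,
\begin{equation}
\kappa(L,E)=L\,\min\{L,\log(1+E)\},
\label{eq:kappa}
\end{equation}
which we call the capacity. Logarithms are to base two. All targets with $P$ parameters can be reached when $\kappa$ is somewhat larger than $P$, and almost none when it is somewhat smaller. For $E<1$, the second statement is proved for a fixed number of modes.

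The law implies that a circuit can approximate targets with nearly quadratically more parameters than it has itself. Square-root savings are known for $T$ gates~\cite{lks,gkw,topt} and for non-Gaussian gates~\cite{wei}. Those results leave the Clifford or Gaussian gates uncounted and use about $\sqrt P$ ancillas. Here every gate is counted, and the only ancilla is one qubit. Energy takes the place of the missing ancillas, an exchange that was previously used to simulate qubit computations with a gate set that includes squeezing~\cite{brenner1,brenner2}.

\section{Results}

We first define the circuits and state the capacity law. We then give sharper bounds for one mode and for structured targets, and explain where the three energy regimes come from. All proofs are in the appendices.

\subsection{Circuits of bounded energy}

The system consists of one qubit and $M$ modes. On a mode with annihilation operator $m$, write $D(\beta)=\exp(\beta m^\dagger-\beta^*m)$. The gates are
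\begin{equation}
U_{\rm ECD}(\beta)=D(\beta)\otimes\ket1\bra0+D(-\beta)\otimes\ket0\bra1,
\qquad
U_{\rm R}(\theta,\phi)=e^{-i\theta(\sigma^x\cos\phi+\sigma^y\sin\phi)/2}.
\end{equation}
We use the layout of Ref.~\cite{zz}, with a hard bound on the energy.

\begin{definition}
For $L,M\ge1$ and $E>0$, the class $\cA_{E,L,M}$ consists of the unitaries
\begin{equation}
U=\prod_{\ell=1}^L\prod_{j=1}^M U^{(j)}_{\rm ECD}(\beta^{(j)}_\ell)\,U_{\rm R}(\theta_{\ell j},\phi_{\ell j}),
\qquad\text{with}\quad
\sum_{\ell=1}^L|\beta_\ell^{(j)}|^2\le E\quad\text{for each mode }j .
\end{equation}
\end{definition}

In the random ensemble of Ref.~\cite{zz}, $E$ is also the mean photon number of the output. In a designed circuit the displacements can add coherently, and the photon number can be as large as $LE$. We also consider the total displacement $\sum_{\ell,j}|\beta_\ell^{(j)}|$. It measures the interaction time when the coupling strength is fixed and qubit rotations are instantaneous.

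Let $\cH$ be the space of states with fewer than $n$ photons in each mode, and let $d=n^M$ be its dimension. Unless stated otherwise, $n\ge2$ is a power of two. For fixed $M$, rounding $n$ in this way changes $d$ by a constant factor.

A \emph{target} is either a unit vector $\ket\psi\in\cH$, for which we set $P=d$, or a unitary $V$ on $\cH$, for which we set $P=d^2$. A circuit $U$ \emph{realizes} the target with error $\epsilon$ if, for some phase $\chi$,
\begin{equation}
\big\|U\ket0_q\ket{\rm vac}-e^{i\chi}\ket0_q\ket\psi\big\|\le\epsilon
\qquad\text{or}\qquad
\max_{\varphi\in\cH,\ \|\varphi\|=1}\big\|U\ket0_q\ket\varphi-e^{i\chi}\ket0_qV\ket\varphi\big\|\le\epsilon ,
\end{equation}
respectively. The circuit acts on the untruncated modes, so leakage out of $\cH$ counts as error. So does any residual entanglement with the qubit.

\subsection{The capacity law}

\begin{theorem}[Capacity law]
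\label{thm:law}
There is a constant $C$ such that the following hold for state targets and for unitary targets.
\begin{enumerate}
\item[(i)] If $0<\epsilon\le1/2$ and $\kappa(L,E)\ge P\log^C(d/\epsilon)$, then every target is realized with error $\epsilon$ by a circuit in $\cA_{E,L,M}$.
\item[(ii)] If $\kappa(L,E)\le P/\log^C(2d)$, then the targets realized with error $1/2$ by circuits in $\cA_{E,L,M}$ have Haar measure at most $Ce^{-P/C}$.
\end{enumerate}
The constant is absolute, except that in (ii) with $E<1$ it may depend on $M$.
\end{theorem}

Table~\ref{tab:law} lists the resulting depths. Because of the logarithmic slack, the theorem does not distinguish between energies in the range $1\le E\le{\rm poly}(d)$.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lll}
Circuit energy & Required depth & Limiting resource\\
\hline
$E\le1$ (fixed $M$) & $P/E$ & interaction time\\
$1\le E\le2^{\sqrt P}$ & $P/\log(1+E)$ & bits per displacement\\
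$E\ge2^{\sqrt P}$ & $\sqrt P$ & pairs of displacements
\end{tabular}
\end{ruledtabular}
\caption{Depth needed to realize all targets at fixed error, up to powers of $\log d$. Here $P=d$ for states and $P=d^2$ for unitaries.}
\label{tab:law}
\end{table}

\begin{corollary}
\label{cor:costs}
Fix $0<\epsilon\le1/2$. Up to powers of $\log d$, the following resources are necessary and sufficient to realize all targets as $d\to\infty$:
(a) depth $P$, if $1\le E\le{\rm poly}(d)$;
(b) depth $\sqrt P$, if the energy is unrestricted;
(c) total displacement $\sqrt P$, if $M$ is fixed and the depth is unrestricted.
The bounds in (a) and (c) are attained by the same circuits.
\end{corollary}

Below the threshold, the capacity determines how well a VQC can do after perfect training. The state-preparation cost of Ref.~\cite{zz} is a fidelity, and its global optimum is
\begin{equation}
F^\star(\psi)=\max_{U\in\cA_{E,L,M}}\big|\bra0_q\bra\psi\,U\,\ket0_q\ket{\rm vac}\big|^2 .
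\end{equation}

\begin{theorem}[Optimal fidelity]
\label{thm:fid}
Let $\psi$ be Haar random in $\cH$, and put $F_0=\min\{1,(1+\kappa)/d\}$. Then
\begin{equation}
F_0/\log^{C}(2d)\ \le\ \mathbb E\,F^\star(\psi)\ \le\ F_0\log^C(2d).
\end{equation}
The constant is absolute, except that in the upper bound with $E<1$ it may depend on $M$.
\end{theorem}

\subsection{One-mode states and structured targets}

For the states of one mode, the upper bounds need no logarithms of $n$.

\begin{theorem}[Linear depth at constant energy]
\label{thm:one}
Let $M=1$, let $n\ge1$ be any integer, and let $0<\epsilon\le1/2$. Every state with fewer than $n$ photons is realized with error $\epsilon$ by a circuit with
\begin{equation}
L=O\Big(n\log\frac1\epsilon+\log^2\frac1\epsilon\Big),\qquad
E=O\Big(\log^3\frac1\epsilon\Big),\qquad
\sum_\ell|\beta_\ell|=O\Big(\log^2\frac1\epsilon\,\sqrt{n+\log\frac1\epsilon}\Big).
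\end{equation}
\end{theorem}

At fixed error, the total displacement is optimal up to a constant, because order $\sqrt n$ is needed merely to supply the photons of $\ket{n-1}$.

Targets with a short description can be much cheaper than typical ones. The next result combines our constructions with the quantum Hermite transform of Jain \emph{et al.}~\cite{qht}.

\begin{theorem}[Structured targets]
\label{thm:digital}
Suppose that $V$ acts on the binary digits of the photon numbers as a circuit of $G\ge1$ one- and two-qubit gates. Let that circuit use $k$ qubits, including ancillas that start and end in $\ket0$. For $0<\epsilon\le1/2$, the unitary $V$ is realized with error $\epsilon$ by a circuit with
\begin{equation}
L\le G\log^C(Gd/\epsilon),\qquad \log(1+E)\le Ck+\log^C(Gd/\epsilon),
\end{equation}
where $C$ is absolute. In particular, the Fock state $\ket n$ can be prepared in depth ${\rm polylog}(n/\epsilon)$ at quasi-polynomial circuit energy.
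\end{theorem}

For comparison, a recent exact protocol with a different gate set prepares $\ket n$ in depth of order $n^{1/4}$~\cite{roy}.

\subsection{Origin of the three regimes}

All of our constructions begin by digitizing the modes in place. A wave function with few photons is nearly band limited, so it is determined by its values on a grid. We convert it into a comb of narrow peaks whose amplitudes are those values. Multiplying by a periodic function almost achieves this, but leaves a phase that couples the position within a peak to the momentum. That phase is a difference of two squares of commuting variables, and quantum signal processing removes each square. The conversion takes $O(\log^2(1/\epsilon))$ gates for any $n$ (Appendix~\ref{app:adc}).

\emph{Low energy.} On the comb, the circuit acts as a quantum walk with a position-dependent coin. With the right spacing, $P$ parameters can be written using about $P$ gates and total displacement about $\sqrt P$ (Appendix~\ref{app:low}). Conversely, in time $T$ the quadratures grow from the vacuum only to order $T$. The dynamics then resolves the control only on time scales of order $1/T$. This leaves about $T^2\lesssim LE$ useful parameters.

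\emph{Intermediate energy.} A large displacement has about $\log E$ significant bits, and all of them can be used. We show that any phase $\exp(i\sum\omega_{ij}x_ix_j)$ on $b$ encoded qubits costs about $b$ gates when $\log E$ is about $b$, although it has $b^2$ coefficients. Both states and unitaries can be assembled from such phases (Appendix~\ref{app:high}).

\emph{High energy.} The gain stops at $\log E\approx L$. A branch of the wave function matters only if it returns close to the origin of phase space. Once the endpoints of these branches are known, the displacements enter only through the areas spanned by pairs of them, taken modulo $2\pi$. There are about $L^2$ such areas, however large the energy is (Appendix~\ref{app:count}).

\section{Discussion}

The capacity law complements the barren plateau of Ref.~\cite{zz}. In the examples treated there, the gradient variance decays as a power of $E$. For $E\ge1$, the capacity grows only as $\log E$. Polynomially large circuit energy thus saves at most a polylogarithmic factor in depth for typical targets. Expressivity gives little reason to enter the regime in which that plateau appears.

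Our theorems construct good parameters. They do not show that gradient descent finds them, and the best energy for a random initialization may exceed the smallest energy at which a solution exists. We have also assumed perfect gates. The square-root depth uses exponentially large and exponentially precise displacements, so it marks a limit of the gate set and is not an experimental proposal. Theorem~\ref{thm:one} is the result closest to practice, although its constants are not optimized.

It remains open to remove the logarithmic factors, to find the dependence on $M$ of the converse for $E<1$, and to determine the capacity in the presence of photon loss.

\appendix

\section{Preliminaries}
\label{app:pre}

We use $q=(m+m^\dagger)/\sqrt2$ and $p=(m-m^\dagger)/(i\sqrt2)$, and collect the $2M$ quadratures in a vector $\bR$. Write $W(\xi)=e^{i\xi\cdot\bR}$. A \emph{unit quadrature} is an operator $\xi\cdot\bR$ with $|\xi|=1$.

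A \emph{sequence} is a product of qubit unitaries, conditional displacements $e^{i\sigma^z\xi\cdot\bR}$ and unconditional displacements $W(\xi)$, each displacement acting on one mode. Its \emph{size} $N\ge1$ is the number of displacements. Its \emph{length} $T$ is the sum of their norms $|\xi|$.

\begin{lemma}
\label{lem:convert}
Every circuit in $\cA_{E,L,M}$ is a sequence with $N=ML$ and $T\le M\sqrt{2LE}$. Conversely, suppose that $L\ge8N$ and $LE\ge8T^2$. Then, on inputs with the qubit in $\ket0$, any sequence of size $N$ and length $T$ agrees up to a phase with a circuit in $\cA_{E,L,M}$ of total displacement $T/\sqrt2$.
\end{lemma}

\begin{proof}
We have $U_{\rm ECD}(\beta)=\sigma^xe^{i\sigma^z\xi\cdot\bR}$ with $|\xi|=\sqrt2|\beta|$. The first claim follows from the Cauchy--Schwarz inequality.

An unconditional displacement commutes with a conditional one up to a $z$ rotation. Move all of them to the start. There the qubit is in $\ket0$, so they can be replaced by conditional displacements. Put $N_1=\lfloor L/8\rfloor\ge N$, and split the displacements into at most $2N_1$ pieces of length at most $T/N_1$. Their energy is at most $T^2/(2N_1)\le8T^2/L$.

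Up to phases, $U_{\rm ECD}(\beta)U_{\rm R}(\pi,0)$ is an arbitrary conditional displacement, and is the identity for $\beta=0$. The blocks $U_{\rm ECD}(0)U_{\rm R}(\theta,0)$ and $U_{\rm ECD}(0)U_{\rm R}(\pi,\phi)$ are arbitrary $x$ and $z$ rotations. Hence $2N_1+3(N+1)\le L$ layers suffice.
\end{proof}

A sequence $U$ \emph{performs} an isometry $V$ with error $\eta$ if $\|U\ket0_q\psi-e^{i\chi}\ket0_qV\psi\|\le\eta\|\psi\|$ on the domain of $V$, for one phase $\chi$. Errors add under composition, and only need to be evaluated on the ideal intermediate states. They are unchanged when other modes are present. The inverse sequence performs $V^{-1}$ with the same error and cost.

Throughout, $\eta=2^{-\lambda}$, where $\lambda$ is an integer larger than an absolute constant. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\tO(X)$ means $\lambda^{O(1)}X$.

Let $\Pi_\mu$ project onto total photon number at most $\mu$. A unit quadrature $x$ adds at most one photon, and $\|x\Pi_\mu\|\le\sqrt{2\mu+2}$. For unit quadratures $x_1,\dots,x_l$ and $x$, this gives
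\begin{align}
\|x_l\cdots x_1\Pi_\mu\|&\le[2(\mu+l)]^{l/2},\label{eq:moment}\\
\|\mathbf 1_{|x|>r}\,\Pi_\mu\|&\le r^{-k}\|x^k\Pi_\mu\|\le2^{-k}\qquad\text{for } r=\sqrt{8(\mu+k)}.\label{eq:tail}
\end{align}

\section{Position-dependent qubit rotations}
\label{app:coin}

The first lemma is a standard form of quantum signal processing~\cite{haah,gqsp}. We include its short proof.

\begin{lemma}
\label{lem:qsp}
Let $f$ be a trigonometric polynomial of degree $t$ with $|f|\le1$. There is a product $Z(y)$ of constant ${\rm SU}(2)$ matrices and $2t$ factors $e^{i\sigma^zy/2}$ with $\bra0Z(y)\ket0=f(y)$. If $|u|=1$ and $|f(y)-u|\le\eta^2/2$, then $\|Z(y)-{\rm diag}(u,\bar u)\|\le\eta$.
\end{lemma}

\begin{proof}
Put $z=e^{iy}$. By the Fej\'er--Riesz theorem, $1-|f|^2=|f_1(z)|^2$ for a polynomial $f_1$ of degree at most $2t$. So $v=(z^tf,f_1)^T$ is a polynomial with unit norm on the circle.

If such a polynomial has degree at most $l\ge1$, its coefficients $v_l$ and $v_0$ are orthogonal. Choose $V\in{\rm SU}(2)$ with $V^\dagger v_l\propto\ket0$ and $V^\dagger v_0\propto\ket1$. Then ${\rm diag}(z^{-1},1)V^\dagger v$ is a polynomial of degree at most $l-1$. Repeat this $2t$ times and use ${\rm diag}(z,1)=e^{iy/2}e^{i\sigma^zy/2}$. Finally, since $Z\in{\rm SU}(2)$, we have $\|Z-{\rm diag}(u,\bar u)\|^2=2-2\,{\rm Re}(f\bar u)\le2|f-u|$.
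\end{proof}

\begin{lemma}
\label{lem:kernel}
For $0<\delta\le\pi$ there is a real trigonometric polynomial $J_\delta$ of degree $O(\lambda/\delta)$ such that $J_\delta(y)^2dy/2\pi$ is a probability measure on $[-\pi,\pi]$ with mass at most $\eta^2/4$ outside $(-\delta,\delta)$.
\end{lemma}

\begin{proof}
We use the Jackson kernel. Let $t=\lceil10/\delta\rceil$ and $s(y)=\sin(ty/2)/[t\sin(y/2)]$. Take $J_\delta\propto s^k$, with $k\in\{\lambda+2,\lambda+3\}$ even. We have $|s|\ge2/\pi$ for $|y|\le\pi/t$, and $|s|\le\pi/(t|y|)$ for $|y|\le\pi$. The mass outside $(-\delta,\delta)$ is therefore at most $(\pi/t\delta)^{2k-1}(\pi/2)^{2k}\le\pi4^{-k}$.
\end{proof}

A \emph{coin} is an ${\rm SU}(2)$ rotation of the qubit that depends on the position of one mode.

\begin{lemma}
\label{lem:coin}
Let $0<a\le\Lambda$, let $X_i\subset\mathbb R$ be $\Lambda$-periodic sets at mutual distance at least $a$, and let $V_i\in{\rm SU}(2)$. There is a sequence with $N=O(\lambda\Lambda/a)$ and $T=O(\lambda/a)$ that is a function of $q$ and lies within $3\eta$ of $V_i$ whenever $q\in X_i$.
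\end{lemma}

\begin{proof}
By the Euler decomposition, it suffices to treat $V_i={\rm diag}(u_i,\bar u_i)$ with error $\eta$. Put $y=2\pi q/\Lambda$ and $\delta=\pi a/\Lambda$. Let $u(y)$ equal $u_i$ on the open $\delta$-neighborhood of the image of $X_i$, and zero elsewhere. The convolution $f$ of $u$ with $J_\delta^2\,dy/2\pi$ satisfies $|f|\le1$ everywhere and $|f-u_i|\le\eta^2/2$ on $X_i$. Apply Lemma~\ref{lem:qsp}, in which each factor $e^{i\sigma^zy/2}$ has length $\pi/\Lambda$.
\end{proof}

The lemma also applies to sets contained in an interval of length $\Lambda/2\ge a$, by periodic extension.

A \emph{tooth} of width $w$ is a unit vector $g\in L^2(\mathbb R)$ supported in $[-w,w]$. We write $\ket{x}_g$ for the state $g(q-x)$. The \emph{shift} by $\alpha$ is $\ket0\bra0+\ket1\bra1e^{-i\alpha p}$, and the \emph{kick} by $\gamma$ is $\ket0\bra0+\ket1\bra1e^{i\gamma q}$. Both are sequences of size two, with lengths $|\alpha|$ and $|\gamma|$.

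\begin{lemma}
\label{lem:tree}
Let $K$ be a power of two, $c\in\mathbb C^K$ a unit vector, and $a>0$. There is one sequence that maps $\ket0_g$ to $\sum_{j=0}^{K-1}c_j\ket{aj}_g$ with error $O(\eta)$, for all teeth $g$ of width $a/4$. It has $N=O(\lambda K)$ and $T=O(Ka+\lambda/a)$.
\end{lemma}

\begin{proof}
We follow the binary tree of Grover and Rudolph~\cite{gr}, in stages $i=\log K-1,\dots,0$. Before stage $i$, the occupied sites $j$ are multiples of $2^{i+1}$. The amplitude at $j$ is the norm of $c$ on the block $[j,j+2^{i+1})$.

A coin rotates the qubit so that its two amplitudes are proportional to the norms of $c$ on the two halves of that block. We then shift by $2^ia$. A second coin returns the qubit to $\ket0$ on the odd multiples of $2^i$. After the last stage, a diagonal coin supplies the phases of $c$.

At stage $i$ the teeth are at least $2^{i-1}a$ apart. Use accuracy $2^{-i}\eta$ there. The two coins then have size $O((\lambda+i)K2^{-i})$ and length $O((\lambda+i)2^{-i}/a)$. Summing over $i$ gives the claim.
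\end{proof}

These lemmas also hold with the roles of position and momentum exchanged.

\section{Digitizing a mode with one qubit: proof of Theorem~\ref{thm:one}}
\label{app:adc}

\begin{lemma}
\label{lem:sample}
Let $0<h\le1$ and $0<w\le h/32$. There is a tooth $g$ of width $w$ with the following property. On wave functions with momentum support in $|p|\le1/(4h)$, the map
\begin{equation}
\cS\psi=\sum_{j\in\mathbb Z}\sqrt h\,\psi(hj)\ket{hj}_g
\end{equation}
is an isometry, and is performed with error $O(\eta)$ by a sequence with $N=O(\lambda^2h/w)$ and $T=O(\lambda^2/w)$.
\end{lemma}

\begin{proof}
The sampling theorem gives $h\sum_j|\psi(hj)|^2=\|\psi\|^2$, so $\cS$ is an isometry. Put $\delta=2\pi w/h$ and
\begin{equation}
J(q)=J_\delta(2\pi q/h)=\sum_lc_le^{2\pi ilq/h}.
\end{equation}
The sum has $O(\lambda h/w)$ terms, and $\sum_l|c_l|^2=1$. Let $g$ be the normalized restriction of $J$ to $[-w,w]$. By Lemma~\ref{lem:kernel}, $g$ is within $O(\eta)$ of $J/\sqrt h$ in $L^2[-h/2,h/2]$.

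\emph{Step 1: multiplication by $J$.} In momentum space, $J\psi$ is a comb with spacing $2\pi/h$ and amplitudes $c_l$. Its tooth is the Fourier transform of $\psi$. Lemma~\ref{lem:tree} holds for all teeth simultaneously. Together with one displacement that centers the comb, it performs $\psi\mapsto J\psi$ within the stated cost.

\emph{Step 2: the remaining phase.} Write $q=hj+u$ with $u\in[-h/2,h/2)$, which identifies $L^2(\mathbb R)$ with $L^2[-h/2,h/2)\otimes\ell^2(\mathbb Z)$. Put $\theta=2\pi u/h$, and let $\phi\in[-\pi,\pi)$ be the Fourier variable of $\ell^2(\mathbb Z)$. These are Zak's commuting modular variables~\cite{zak}, and they satisfy $e^{i\theta}=e^{2\pi iq/h}$ and $e^{i\phi}=e^{ihp}$.

A plane wave of momentum $p$ in the allowed band has $\phi=hp$. Hence $e^{iu\phi/h}$ maps the sequence $(\psi(hj))_j$ to $(\psi(hj+u))_j$. Since $(J\psi)(hj+u)=J(u)\psi(hj+u)$, we obtain
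\begin{equation}
\big\|J\psi-e^{i\theta\phi/2\pi}\cS\psi\big\|=O(\eta)\|\psi\| .
\end{equation}
The second vector is supported in $|\theta|,|\phi|\le1/4$. It remains to apply $e^{-i\theta\phi/2\pi}$ on this region.

\emph{Step 3: removing the phase.} Put $y_\pm=2(\theta\pm\phi)$. On the region of interest $|y_\pm|\le1$, and
\begin{equation}
\frac{\theta\phi}{2\pi}=\frac{y_+^2-y_-^2}{32\pi},\qquad
e^{i\sigma^zy_\pm/2}=e^{2\pi i\sigma^zq/h}\,e^{\pm i\sigma^zhp}.
\end{equation}
By Lemma~\ref{lem:qsp}, it suffices to approximate $e^{\mp iy^2/32\pi}$ on $[-1,1]$ within $\eta^2/2$, by a trigonometric polynomial bounded by one.

The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Truncating the series of $\arcsin(\sin y)$ at order $t$ gives a real trigonometric polynomial $f_0$. It satisfies $|f_0|\le\pi/2$ everywhere, and $|f_0(y)-y|\le(\pi/2)(\sin1)^t$ on $[-1,1]$. Take $t=O(\lambda)$, expand $e^{\mp if_0^2/32\pi}$ to order $O(\lambda)$, and divide by $1+\eta^2/8$. This gives the required polynomial, of degree $O(\lambda^2)$. The step has size $O(\lambda^2)$ and length $O(\lambda^2/h)$.
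\end{proof}

\begin{lemma}
\label{lem:digit}
Put $r=\sqrt{8(n+\lambda)}$. Let $h\le1/(4r)$ and $w\le h/32$, and let $K$ be a power of two with $Kh\ge2r+4h$. There is an isometry $\cV:{\rm span}\{\ket0,\dots,\ket{n-1}\}\to\mathbb C^K$ within $O(\eta)$ of the map
\begin{equation}
\psi\mapsto\big(\sqrt h\,\psi(hj-hK/2)\big)_{0\le j<K}.
\label{eq:samples}
\end{equation}
For some tooth $g$ of width $w$, the map $\psi\mapsto\sum_j(\cV\psi)_j\ket{hj}_g$ is performed with error $O(\eta)$, $N=O(\lambda^2h/w)$ and $T=O(\lambda^2/w+Kh)$.
\end{lemma}

\begin{proof}
Let $\|\psi\|=1$. Split $\psi=\psi_0+\psi_1$ into its parts with $|p|\le r$ and $|p|>r$. Both $\psi$ and $hp\psi$ have at most $n$ photons and norm at most one. By Eq.~\eqref{eq:tail}, $\psi_1$ and $h\psi_1'$ have norm at most $\eta$. The same holds for the restrictions of $\psi$ and $h\psi'$ to $|q|>r$.

On an interval $I$ of length $h$ centered at $x$, we have
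\begin{equation}
h|f(x)|^2\le2\int_I|f|^2+2h^2\int_I|f'|^2 .
\end{equation}
So the samples $\sqrt h\,\psi_1(hj)$ have $\ell^2$ norm $O(\eta)$, and so do the samples of $\psi$ omitted from Eq.~\eqref{eq:samples}. The vector in Eq.~\eqref{eq:samples}, padded with zeros, is therefore within $O(\eta)$ of the full sample vector of $\psi_0$. The latter has norm $1-O(\eta)$.

Thus all singular values of the map~\eqref{eq:samples} are $1+O(\eta)$, and we let $\cV$ be its polar part. Apply Lemma~\ref{lem:sample} to $\psi_0$, and translate by $Kh/2$.
\end{proof}

Except in the proof of Theorem~\ref{thm:digital}, we take $h=1/(4r)$ and the smallest admissible $K$. Then $K=\Theta(n+\lambda)$ and $h=\Theta(K^{-1/2})$.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $w=h/32$, and let $\eta$ be a small constant times $\epsilon$. Digitize the vacuum by Lemma~\ref{lem:digit}. Use Lemma~\ref{lem:tree} with $a=h$, first backward for $c=\cV\ket{\rm vac}$ and then forward for $c=\cV\psi$. Finally undo the digitization. The error is $O(\eta)$, the size is $O(\lambda(n+\lambda))$, and the length is $O(\lambda^2\sqrt{n+\lambda})$. Lemma~\ref{lem:convert}, with $L$ a large multiple of $\lambda(n+\lambda)$, gives $E=O(\lambda^3)$.
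\end{proof}

\section{Synthesis at low energy}
\label{app:low}

In this appendix and the next, $\lambda$ is a large constant times $\log(d/\epsilon)$. In particular $M=O(\lambda)$ and $K=\tO(n)$. Each construction has at most $(d\lambda)^{O(1)}$ steps of error $O(\eta)$, so its total error is at most $\epsilon$.

\subsection{Reduction to a register of bits}
\label{app:reduce}

A \emph{place} is a number $2^eh$, with $e\in\mathbb Z$, attached to one of the modes. A bit string $x$ is \emph{stored} at distinct places $\alpha_i$ if each mode is in the state $\ket{\sum_ix_i\alpha_i}_g$, where the sum runs over the places of that mode. Both constructions have the following outline.

\begin{enumerate}
\item Digitize every mode by Lemma~\ref{lem:digit}. Each mode now stores $\log K$ bits at $h,2h,\dots,Kh/2$.
\item If $M\ge2$, apply to each mode a $K\times K$ unitary that maps $\cV\ket i$ to the basis string $i$, for all $i<n$. Only $\log n$ bits per mode remain in use.
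\item Apply the target operation to the register. Its dimension is $\Delta=d$ if $M\ge2$, and $\Delta=K=\tO(d)$ if $M=1$.
\item Undo steps 2 and 1.
\end{enumerate}

For a state target, step 3 maps one known vector to another. For a unitary target it applies $V$, or a unitary extension of $\cV V\cV^\dagger$ if $M=1$. Step 2 occurs only when $M\ge2$, and then $K^2=\tO(d)$.

To \emph{read} a bit at place $\alpha$, apply the coin that equals $-i\sigma^y$ where the bit is one and the identity where it is zero. This copies the bit into a qubit that starts in $\ket0$. \emph{Unreading} is the inverse coin. The coin has period $2\alpha$, because all higher places are multiples of $2\alpha$. Lemma~\ref{lem:coin} gives two estimates.

\begin{itemize}
\item If all places in use on the mode are at least $a\ge4w$, the two sets of positions are at distance at least $a/2$. Reading then has $N=O(\lambda\alpha/a)$ and $T=O(\lambda/a)$.
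\item Call the bit \emph{exposed} if $\alpha\ge4w$ and the lower places in use on the mode sum to at most $\alpha/3$. The distance is then at least $2\alpha/3-2w\ge\alpha/6$. Reading has $N=O(\lambda)$ and $T=O(\lambda/\alpha)$.
\end{itemize}

To \emph{move} a bit from $\alpha$ to a vacant place $\alpha'$, read it at $\alpha$, shift by $-\alpha$ and by $\alpha'$ on the respective modes, and unread it at $\alpha'$.

\subsection{States and unitaries}

\begin{proposition}
\label{prop:low}
Every target is realized with error $\epsilon$ by a sequence with $N=\tO(P)$ and $T=\tO(\sqrt P)$.
\end{proposition}

\begin{proof}
\emph{Unitaries.} Consider a unitary on a register of dimension $\Delta\in\{K,d\}$, with any $w\le h/32$. Choose $a=2^eh\in[1,2)$. Gather the bits at the places $a,2a,\dots,\Delta a/2$ of one of the modes that hold them. Bits already at such a place stay there, and the others move to the vacant ones. Each move has size $O(\lambda(K+\Delta/h))=\tO(\Delta^2)$ and length $\tO(\Delta)$. The register is now a chain of $\Delta$ sites with spacing $a$.

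Every $\Delta\times\Delta$ unitary is a diagonal unitary times at most $\Delta$ layers of $2\times2$ unitaries on disjoint neighboring pairs~\cite{clements}. Each layer is in turn a layer of ${\rm SU}(2)$ matrices followed by a diagonal unitary. A diagonal unitary is a single coin.

For the ${\rm SU}(2)$ layer, use a coin to flip the qubit on the upper site of each pair, and shift by $-a$. Each pair now occupies one site, with its two amplitudes held by the qubit. A second coin applies all the matrices at once. Then undo the shift and the flip.

A layer has size $O(\lambda\Delta)$ and length $O(\lambda)$. After the bits are moved back, the totals are $N=\tO(\Delta^2)$ and $T=\tO(\Delta)$. With $w=h/32$, this proves the claim for unitary targets. It also shows that step 2 has size $\tO(d)$ and length $\tO(\sqrt d)$.

\emph{States.} Let $a$ be the largest number $2^eh$ with $a\le\min\{h,\Delta^{-1/2}\}$, and take $w=a/32$. Then $1/a=\tO(\sqrt d)$, so step 1 has size and length $\tO(\sqrt d)$.

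For step 3, gather the bits at $a,2a,\dots,\Delta a/2$ on the first mode. All places involved are $\tO(\sqrt d)$, so each move has size $\tO(d)$ and length $\tO(\sqrt d)$. Apply Lemma~\ref{lem:tree} backward for the initial vector and forward for the final one. This has size $O(\lambda\Delta)$ and length $O(\Delta a+\lambda/a)=\tO(\sqrt d)$. Finally move the bits back.
\end{proof}

\section{Synthesis at high energy}
\label{app:high}

\subsection{Qubits stored in one mode}

Take $w=h/32$. After digitization, move all bits to the places $\alpha_i=4^iKh$, $i\ge1$, of the first mode. Empty each mode from its lowest place upward. Every bit is then exposed at its source. It is also exposed at its destination, since $Kh(1+4+\dots+4^{i-1})<\alpha_i/3$. So each move has size $O(\lambda)$. Further places $\alpha_i$ serve as ancilla qubits, initially zero.

\begin{lemma}
\label{lem:register}
Let $k$ qubits be stored at $\alpha_1,\dots,\alpha_k$, with $\log k$ and $\log K$ both $O(\lambda)$.
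\begin{enumerate}
\item[(a)] Any one- or two-qubit gate is performed with error $O(\eta)$, $N=O(\lambda)$ and $T\le2^{O(k+\lambda)}$.
\item[(b)] For any real $\omega_{ij}$, the phase $\exp(i\sum_{i,j=1}^k\omega_{ij}x_ix_j)$ is performed with error $O(k\eta)$, $N=O(k\lambda)$ and $T\le2^{O(k\lambda)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Read bit $i$ and shift by $-\alpha_i$. This transfers the stored qubit into the physical one. Apply either a qubit rotation or a coin that depends on another bit, and reverse the transfer. We obtain all one-qubit gates and all controlled-${\rm SU}(2)$ gates. A constant number of these gives any two-qubit gate up to a phase.

(b) Reduce each $\omega_{ij}$ to $[0,2\pi)$. Put $\Lambda=2\alpha_k$, $B=k^22^\lambda$, and
\begin{equation}
e_{ij}=\Big\lfloor\frac{B\omega_{ij}}{2\pi}\Big\rfloor,\qquad
A_i=\Lambda\sum_{l=1}^ke_{il}B^{l-1},\qquad
\gamma_j=\frac{2\pi}{\Lambda B^j}.
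\end{equation}
In $A_i\gamma_j/2\pi$, the terms with $l>j$ are integers, the term with $l=j$ is $e_{ij}/B$, and the others sum to less than $1/B$. Hence $A_i\gamma_j$ is within $2\pi/B$ of $\omega_{ij}$ modulo $2\pi$.

For each $i$, read bit $i$, shift by $A_i$, and unread. For each $j$, read bit $j$, kick by $\gamma_j$, and unread. Then undo the first stage. Every $A_i$ is a multiple of the period of every reading coin, so the bits remain readable throughout.

With ideal coins, the net effect is multiplication by
\begin{equation}
\exp\Big(i\sum_jx_j\gamma_j\Big[q+\sum_ix_iA_i\Big]\Big).
\end{equation}
Stored states have $|q|\le\Lambda$. The phase is therefore correct to within $2\pi(k^2+2)/B=O(\eta)$. There are $6k$ coins, and $A_i\le\Lambda B^k$.
\end{proof}

\subsection{Linear optics from quadratic phases}

The next lemma represents a unitary on the one-photon states of simulated oscillators. Nehoran, Slote and Yuen~\cite{nsy} use this encoding for low-depth unitary synthesis. Here its purpose is to place all the matrix entries in a constant number of quadratic phases.

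\begin{lemma}
\label{lem:optics}
Let $V\in{\rm U}(b)$ with $\log b=O(\lambda)$. On $b$ qubits, consider the map that fixes the all-zero string and acts as $V$ on the strings of weight one. Up to a global phase and an error $O(\eta)$, it is implemented on $\tO(b)$ qubits by $\tO(b)$ two-qubit gates and $18$ phases of the form in Lemma~\ref{lem:register}(b).
\end{lemma}

\begin{proof}
\emph{Factorization.} The real and imaginary parts of a symmetric unitary commute, so it is diagonalized by a real orthogonal matrix. Let $S$ be a symmetric unitary square root of $V^TV$. Then $VS^{-1}$ is both unitary and orthogonal, and hence real. By its block normal form, it is a product of two real symmetric orthogonal matrices.

So $V$ is a product of three symmetric unitaries. Each is the square of some $e^{-iH}$, with $H$ real symmetric and $\|H\|\le\pi/2$.

Introduce $b$ fictitious modes. The operator $\exp(-i\sum H_{ij}m_i^\dagger m_j)$ fixes their vacuum and acts as $e^{-iH}$ on their one-photon states. Up to a phase it equals
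\begin{equation}
e^{-i\bm q^T\tan(H/2)\bm q/2}\;e^{-i\bm p^T\sin(H)\bm p/2}\;e^{-i\bm q^T\tan(H/2)\bm q/2}.
\end{equation}
Indeed, after diagonalizing $H$, this is the standard factorization of a phase-space rotation into three shears. It therefore suffices to simulate $18$ shears $e^{-iX}$. In each, $X=\frac12\sum A_{ij}x_ix_j$ with $\|A\|\le1$, and $\bm x$ is either $\bm q$ or $\bm p$.

\emph{Photon numbers.} Let $\psi$ be the state at any time during these shears, starting from a unit vector with at most one photon. Each shear has a symplectic matrix of norm at most two. In the Heisenberg picture, $m_i$ thus becomes $\sum_j(u_jm_j+v_jm_j^\dagger)$ with $\|u\|+\|v\|\le C_0$, where $C_0$ is absolute.

It follows that $\|m_i^l\psi\|^2\le C_0^{2l}(l+1)!$. With $s=1/(2C_0^2)$,
\begin{equation}
\bra\psi(1+s)^{m_i^\dagger m_i}\ket\psi=\sum_{l\ge0}\frac{s^l}{l!}\|m_i^l\psi\|^2\le4 .
\label{eq:exptail}
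\end{equation}

\emph{Truncation.} Let $Q$ project onto fewer than $n_0$ photons in every mode, and let $Q'$ project onto fewer than $n_0-1$. Put $\bar x_i=Qx_iQ$ and $\bar X=\frac12\sum A_{ij}\bar x_i\bar x_j$. Then
\begin{equation}
(QX-\bar XQ)Q'=0,\qquad \|QX-\bar XQ\|=O(b^2n_0).
\end{equation}
During a shear, $i\partial_t(Q\psi)=\bar XQ\psi+(QX-\bar XQ)(1-Q')\psi$. By Eq.~\eqref{eq:exptail}, $\|(1-Q')\psi\|^2\le4b(1+s)^{1-n_0}$. Integrating over time shows that replacing every $X$ by $\bar X$ causes error $O(\eta)$, for a suitable power of two $n_0=O(\lambda)$.

\emph{Implementation.} Hold each truncated mode in $\log n_0$ qubits, with the corresponding input qubit as the lowest bit. To apply $e^{-i\bar X}$, first rotate each mode into the eigenbasis of $\bar x_i$, whose eigenvalues we call $\zeta_l$. Then compute bits $f_{il}$ that indicate whether mode $i$ has eigenvalue index $l$. This takes ${\rm poly}(n_0)$ gates per mode. Now $\bar X=\frac12\sum A_{ij}\zeta_l\zeta_{l'}f_{il}f_{jl'}$ is a quadratic form in these bits. Apply the phase and uncompute.
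\end{proof}

\subsection{States and unitaries}

\begin{proposition}
\label{prop:high}
For every integer $b\ge1$, every target is realized with error $\epsilon$ by a sequence with $N=\tO(P/b+\sqrt P)$ and $T\le2^{\tO(b)}$.
\end{proposition}

\begin{proof}
We carry out steps 2 and 3 of Appendix~\ref{app:reduce} on $\tO(b)$ stored qubits. The bound on $T$ then follows from Lemma~\ref{lem:register}.

\emph{Diagonal unitaries.} Let $b_1$ be the largest power of two with $b_1\le\min\{b,\sqrt\Delta\}$. Split the basis label as $(z,y,y')$, where $y$ and $y'$ each take $b_1$ values.

For each value $z_0$, compute the $2b_1$ indicator bits $u_i=[z=z_0,\ y=i]$ and $v_j=[y'=j]$. Apply $\exp(i\sum\omega_{ij}u_iv_j)$, where $\omega_{ij}$ is the desired phase at $(z_0,i,j)$, and uncompute. The total size is $(\Delta/b_1^2)\,\tO(b_1)=\tO(\Delta/b+\sqrt\Delta)$. This splitting parallels the table lookup of Ref.~\cite{lks}.

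\emph{States.} The binary tree of Ref.~\cite{gr} prepares any vector from the all-zero string. It uses one diagonal unitary and $\log\Delta$ rotations about $y$, with angles that depend on the preceding bits. Each of these rotations is diagonal after a one-qubit change of basis. Any given vector can therefore be mapped to any other with size $\tO(\Delta/b+\sqrt\Delta)$.

\emph{Unitaries.} Let $b_2$ be the largest power of two with $b_2\le\min\{b,\Delta/2\}$, and divide the basis into blocks of size $b_2$. The lower half of any $2b_2\times b_2$ matrix can be annihilated by a $2b_2\times2b_2$ unitary. Block elimination thus writes any unitary as a product of $O(\Delta^2/b_2^2)$ factors, each acting on at most $2b_2$ basis strings.

Each factor is applied through a reusable unary register, as in Ref.~\cite{sun}. Compute one indicator bit for each of its strings. Then, controlled on each indicator, add that string to the label modulo two. The affected strings become weight-one patterns of indicators, with the label equal to zero. All other strings keep their label and have all indicators zero. Apply Lemma~\ref{lem:optics} to the indicators and undo the encoding.

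Each factor has size $\tO(b_2)$, so the total is $\tO(\Delta^2/b+\Delta)$. In particular, step 2 has size $\tO(K^2/b+K)=\tO(d/b+\sqrt d)$. Adding the steps proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(i)]
Choose an absolute $c$ large enough for the following bounds. Proposition~\ref{prop:low} gives $8N\le\lambda^cP$ and $8T^2\le\lambda^cP$. Proposition~\ref{prop:high} gives $8N\le\lambda^c(P/b+\sqrt P)$ and $\log(1+8T^2)\le\lambda^cb$. For large $C$, the hypothesis implies $\kappa\ge4\lambda^{2c}P$.

If $\kappa/L<\lambda^c$, then $L\ge\lambda^cP$ and $LE\ge\kappa\ln2\ge\lambda^cP$. Use Proposition~\ref{prop:low} and Lemma~\ref{lem:convert}.

Otherwise use Proposition~\ref{prop:high} with $b=\lfloor\kappa/(L\lambda^c)\rfloor$. Since $L\ge\sqrt\kappa$, we have $8N\le2\lambda^{2c}PL/\kappa+\lambda^c\sqrt P\le L$. Also $\log(1+8T^2)\le\kappa/L\le\log(1+E)$. Lemma~\ref{lem:convert} applies again.
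\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digital}]
We use the following result of Ref.~\cite{qht} (Sec.~1.1 and Theorem~2 there). For any $n_1$ and $\eta$, there are a power of two $K$, with $n_1\le K\le{\rm poly}(n_1/\eta)$, and a qubit circuit of ${\rm polylog}(n_1/\eta)$ gates with this property. It maps $\sum_{i<n_1}c_i\ket i$, written in binary, to within $\eta$ of the vector~\eqref{eq:samples} for the corresponding superposition of Fock states, where $h=\sqrt{2\pi/K}$. The sign convention $(-1)^i$ of that reference is corrected by one gate.

Let $\lambda$ be a large constant times $\log(Gd/\epsilon)$, and take $n_1=\lceil101r^2\rceil$. Then $h$ and $K$ satisfy the hypotheses of Lemma~\ref{lem:digit}, and $\log K=O(\lambda)$.

Digitize each mode with $w=h/32$, and move the bits to the places $\alpha_i$. Apply the inverse Hermite transform to each mode's bits, then the given circuit, and then undo the preceding steps. Unused ancillas can be dropped, so $\log k=O(\lambda)$. There are $G+\lambda^{O(1)}$ gates on $k+\lambda^{O(1)}$ qubits. Lemmas~\ref{lem:register}(a) and~\ref{lem:convert} give the stated bounds. A Fock state is obtained from the vacuum by flipping binary digits.
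\end{proof}

\section{Counting circuits and the converse bounds}
\label{app:count}

Let $\Pi$ project onto $\cH$. For state targets, let $\Pi_{\rm in}$ project onto the vacuum and put $\nu=0$. For unitary targets, let $\Pi_{\rm in}=\Pi$ and put $\nu=Mn\le d$. Define
\begin{equation}
A(U)=\Pi\,\bra0_qU\ket0_q\,\Pi_{\rm in},\qquad \delta=\frac1{4d}.
\end{equation}
A family of circuits has \emph{entropy} at most $S$ if it splits into at most $e^S$ classes, with $\|A(U)-A(U')\|\le\delta$ within each class. We define the classes by recording data to finite precision. We use the fact that a ball of radius $R$ in a real normed space of dimension $k$ splits into at most $(1+4R/\rho)^k$ sets of diameter $\rho$.

Up to a global phase, which does not affect the realized targets, every circuit has the form
\begin{equation}
U=V_Ne^{i\sigma^z\xi_N\cdot\bR}V_{N-1}\cdots e^{i\sigma^z\xi_1\cdot\bR}V_0,\qquad V_j\in{\rm SU}(2).
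\label{eq:word}
\end{equation}

\subsection{Three entropy bounds}

\begin{lemma}[Bounded size and length]
\label{lem:ent1}
The circuits of size $N$ and length at most $T$ have entropy $O(MN\log[Nd(2+T)])$.
\end{lemma}

\begin{proof}
Conjugation by $e^{i\sigma^z\xi\cdot\bR}$ changes a unit quadrature by an operator of norm at most $|\xi|$. So every intermediate state $\varphi$ obeys $\|x\varphi\|\le\sqrt{2\nu+2}+T$ for every unit quadrature $x$. This includes states reached partway through a gate.

By Duhamel's formula, replacing $\xi_j$ by $\xi_j'$ changes the output of that gate by at most $|\xi_j-\xi_j'|(\sqrt{2\nu+2}+T)$. Telescope the difference of the two circuits. It suffices to record each $\xi_j$ to precision $\delta/[2N(\sqrt{2\nu+2}+T)]$ and each $V_j$ to precision $\delta/(2N+2)$.
\end{proof}

\begin{lemma}[Bounded size]
\label{lem:ent2}
The circuits of size $N$ and arbitrary length have entropy $O(MN^2\log(2Nd))$.
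\end{lemma}

\begin{proof}
Expand Eq.~\eqref{eq:word} over the values of $\sigma^z$ at the $N$ displacements, as in Refs.~\cite{zz,zhoulucas}:
\begin{equation}
U=\sum_{s\in\{\pm1\}^N}e^{i\sum_{j<l}\omega_{jl}s_js_l}\;Y_s\otimes W(s\cdot\xi),\qquad s\cdot\xi=\sum_js_j\xi_j .
\label{eq:paths}
\end{equation}
Here $Y_s$ is a product of the $V_j$ and of projectors, so $\|Y_s\|\le1$. Up to a sign, $\omega_{jl}$ is half the symplectic product of $\xi_j$ and $\xi_l$. Put
\begin{equation}
k=N+\lceil\log(8/\delta)\rceil,\qquad R=2\sqrt{8(Mn+k)},\qquad \rho=\frac{2^{-N}\delta}{4NR}.
\end{equation}

Call $s$ \emph{returning} if $|s\cdot\xi|\le R$. Among the returning vectors, choose a basis of their span with maximal volume. By Cramer's rule, every returning vector has coefficients of modulus at most one in this basis. Record the following data:
\begin{itemize}
\item the basis, for which there are $2^{O(N^2)}$ possibilities;
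\item the value $s\cdot\xi$ for each basis vector, to precision $\rho$;
\item each $\omega_{jl}$ modulo $2\pi$, to precision $\delta/(8N^2)$;
\item each $V_j$, to precision $\delta/(4N+4)$.
\end{itemize}
The logarithm of the number of records has the stated size. Let $U$ and $U'$ have the same record. We pass from $U$ to $U'$ in three steps.

First replace each $V_j$ by $V'_j$. This changes $U$ by at most $\delta/4$.

Next replace $W(s\cdot\xi)$ by $W(s\cdot\xi')$ in Eq.~\eqref{eq:paths}, keeping the phases fixed. If $s$ is returning for either circuit, then $|s\cdot\xi-s\cdot\xi'|\le N\rho$. The Duhamel estimate above shows that $\Pi W\Pi$ changes by at most $2RN\rho=2^{-N}\delta/2$.

Otherwise each of the two displacements translates some unit quadrature by more than $R$. By Eq.~\eqref{eq:tail}, both operators $\Pi W\Pi$ then have norm at most $2^{1-k}$, and the change is again at most $2^{-N}\delta/2$. Summing over $s$, this step changes $A$ by at most $\delta/2$.

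The operator now differs from $U'$ only by a factor $\exp(i\sum\vartheta_{jl}s_js_l)$ in each term, where $\sum|\vartheta_{jl}|\le\delta/8$. This factor minus one is a combination of monomials in $s$. The absolute values of its coefficients sum to at most $e^{\delta/8}-1\le\delta/4$. Multiplying the terms of $U'$ by a monomial amounts to inserting $\sigma^z$ gates into $U'$, which gives a unitary. So the last step costs at most $\delta/4$.
\end{proof}

\begin{lemma}[Bounded length]
\label{lem:ent3}
The circuits of length at most $T$ and arbitrary size have entropy at most $C_M(1+\nu+T^2)\log^{2M+2}(2d+T)$, where $C_M$ depends only on $M$.
\end{lemma}

\begin{proof}
Commute the qubit unitaries to the end. Then $U=VU(T)$, where $V\in{\rm SU}(2)$ and $U(t)$ is generated by a piecewise constant Hamiltonian $\sigma(t)\otimes x(t)$. Here $\|\sigma(t)\|\le1$, and $x(t)$ is a unit quadrature.

Consider the Dyson series over a time $\tau$, applied to $\Pi_\mu$. By Eq.~\eqref{eq:moment}, its $l$th term has norm at most
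\begin{equation}
\tau^l[2(\mu+l)]^{l/2}/l!\,.
\label{eq:dyson}
\end{equation}
In particular, the series converges on states of finite photon number.

Let $k=\lceil\nu+120T^2+C_1\log(2d)\rceil$ with $C_1$ large, and fix $\mu=\nu+k$. For an input with at most $\nu$ photons, $\tau\le T$ and $l>k$, the $l$th term has norm at most $(2eT/\sqrt l)^l\le2^{-l}$. The terms with $l\le k$ have at most $\mu$ photons. Hence
\begin{equation}
\|(1-\Pi_\mu)U(t)\Pi_{\rm in}\|\le2^{-k}\le\frac{\delta}{8\mu}\qquad(0\le t\le T).
\label{eq:confine}
\end{equation}

Divide $[0,T]$ into $\mu$ intervals of duration $\tau=T/\mu\le1/(4\sqrt\mu)$. For $l\ge1$ we have $\mu+l\le2\mu l$ and $l!\ge l^{l/2}$, so Eq.~\eqref{eq:dyson} is at most $2^{-l}$. On $\Pi_\mu$, the propagator of each interval is therefore within $\delta/(8\mu)$ of its Dyson polynomial of order $l_0=\lceil\log(8\mu/\delta)\rceil$.

That polynomial is a $2\times2$ matrix whose entries have degree at most $l_0$ in the quadratures. By normal ordering, such matrices form a complex vector space of dimension $4\binom{l_0+2M}{2M}$. Its restriction to $\Pi_\mu$ has norm at most two.

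Record this restriction for each interval to precision $\delta/(4\mu)$, and record $V$ to precision $\delta/4$. For two circuits with the same record, telescope over the intervals and use Eq.~\eqref{eq:confine}. Each interval contributes at most $3\delta/(4\mu)$, so the total is at most $\delta$. The entropy is at most $C_M\mu\,l_0^{2M}\log(\mu/\delta)$, which gives the claim.
\end{proof}

\begin{proposition}
\label{prop:entropy}
If $\kappa\le d^2$, then $\cA_{E,L,M}$ has entropy at most $(1+\nu+\kappa)\log^{C_2}(2d)$. The constant is absolute if $E\ge1$, and depends only on $M$ otherwise.
\end{proposition}

\begin{proof}
We have $N=ML$, $T\le M\sqrt{2LE}$ and $M\le\log d$. If $E\ge1$, then $L\le\kappa\le d^2$. Use Lemma~\ref{lem:ent1} when $\log(1+E)\le L$, and Lemma~\ref{lem:ent2} otherwise. If $E<1$, then $\kappa=L\log(1+E)\ge LE$. Hence $T^2\le2M^2\kappa$, and Lemma~\ref{lem:ent3} applies.
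\end{proof}

\subsection{Proofs of the remaining results}

Let $v\in\cH$ have norm at most one, and let $A$ be a contraction on $\cH$. For a Haar random state $\psi$ and a Haar random unitary $V$,
\begin{equation}
\Pr\big[|\langle\psi|v\rangle|^2\ge t\big]\le e^{-t(d-1)},\qquad
\Pr\big[|{\rm Tr}\,V^\dagger A|\ge d/4\big]\le4e^{-d^2/384}.
\label{eq:haar}
\end{equation}
The first bound follows from the exact value $(1-t)^{d-1}$ for a unit vector $v$. For the second, we use concentration on ${\rm U}(d)$~\cite{meckes}. A function that is $a$-Lipschitz in the Hilbert--Schmidt norm exceeds its mean by $t$ with probability at most $e^{-dt^2/(12a^2)}$. The real and imaginary parts of ${\rm Tr}\,V^\dagger A$ have mean zero and $a=\sqrt d$.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
Choose one circuit from each class of Proposition~\ref{prop:entropy}. If a target is realized with error $1/2$, then one of the chosen circuits satisfies $|\bra\psi A\ket{\rm vac}|\ge1/4$ or $|{\rm Tr}\,V^\dagger A|\ge d/4$, respectively. By Eq.~\eqref{eq:haar}, such targets have measure at most $4e^{S-P/384}$, where $S$ is the entropy.

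We have $1+\nu\le2\sqrt P$. For large $C$, the hypothesis therefore gives $S\le P/768+C_3$, with $C_3$ depending only on $C_2$. The claim follows after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:costs}]
Parts (a) and (b) follow from Theorem~\ref{thm:law}. Proposition~\ref{prop:low} and Lemma~\ref{lem:convert} give circuits with $E=1$, depth $\tO(P)$ and total displacement $\tO(\sqrt P)$. For the lower bound in (c), repeat the preceding proof using Lemma~\ref{lem:ent3} directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fid}]
For the upper bound we may assume $\kappa\le d$. Let $v_i=A(U_i)\ket{\rm vac}$, with one circuit $U_i$ from each class. Then $F^\star(\psi)\le2\max_i|\langle\psi|v_i\rangle|^2+2\delta^2$. A union bound and integration of Eq.~\eqref{eq:haar} show that the maximum has mean at most $(1+S)/(d-1)$. Now apply Proposition~\ref{prop:entropy} with $\nu=0$.

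For the lower bound, take $\epsilon=1/(2d)$ and $\lambda=\Theta(\log 2d)$. Let $d'$ be a power of two with $2\le d'\le d$. It is the dimension of a subspace $\cH'\subseteq\cH$ in which the first mode has cutoff $n'$ and every other mode has cutoff $n'$ or $n'/2$.

Propositions~\ref{prop:low} and~\ref{prop:high} hold for states in $\cH'$ with $P=d'$. To see this, use cutoff $n'$ in steps 1 and 2, and leave the bits that are identically zero out of step 3. Step 2 stays within the bounds because $n'^2\le2d'$ when $M\ge2$. So all states in $\cH'$ are realized with error $\epsilon$ once $\kappa\ge d'\log^{C_4}(2d)$, for an absolute $C_4$.

Choose the largest $d'$ that meets this condition, and let $\Pi'$ project onto $\cH'$. Preparing the normalized projection of $\psi$ gives $\sqrt{F^\star(\psi)}\ge\|\Pi'\psi\|-\epsilon$. Hence
\begin{equation}
\mathbb E\,F^\star\ge\frac{d'}{2d}-\epsilon^2\ge\frac{d'}{4d}.
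\end{equation}
If no $d'$ meets the condition, then $\kappa<2\log^{C_4}(2d)$, and the identity circuit gives $\mathbb E\,F^\star\ge1/d$. In both cases the lower bound follows.
\end{proof}

\end{document}
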